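# The Resolution Limit of the Relative Rényi Kernel Entropy in Counting Common Modes

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative Rényi kernel entropy (RRKE) of Jalali, Li and Farnia is meant to measure the modes that a generative model shares with the data. We determine how far this interpretation extends, for finitely supported distributions and the Gaussian kernel of bandwidth $\sigma$. Suppose that the order-1 kernel entropy of the data has slope at most $\kappa$ in $\log(1/\sigma)$, where $\kappa\ge1$, and that every generated point is at distance at least $\Delta$ from every data point. We prove that the infimum of the RRKE score, over all dimensions and support sizes, is $\log_+\big(\Delta/(\sigma\sqrt\kappa)\big)$ up to an absolute additive constant. The guaranteed penalty for missing every mode is therefore only logarithmic in the distance, and it begins at the scale $\sigma\sqrt\kappa$. We also construct pairs of $m$-mode distributions whose $2m$ modes have pairwise squared distances at least $0.23\,\sigma^2\log m$, whose kernel entropies are identical, and whose RRKE tends to zero. No constant above $1/2$ can replace $0.23$.

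## 1 Introduction

A diversity evaluation of a generative model has to answer two questions: how many modes the model produces, and whether they are the modes of the data. Jalali, Li and Farnia [1] address the first with the *Rényi kernel entropy (RKE)*. For the second they use the *relative Rényi kernel entropy (RRKE)*, which equals $-2\log F$ for the quantum fidelity $F$ of two kernel covariance operators.

Their Theorem 4 supports this use by comparing the score with a sum over pairs of modes, in which a pair at distance $\Delta$ is discounted by $e^{-\Delta^2/\sigma^2}$. This suggests that only modes within a few bandwidths of each other count as common. For two single points the score is indeed $\Delta^2/\sigma^2$.

An evaluator needs a guarantee that holds for many modes: a small score should imply that the generated modes are near the real ones. Its assumptions should concern the data alone, because nothing is known about the model under evaluation.

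In this work, we find the best guarantee of this kind in terms of one computable statistic of the data, the slope $\kappa$ of its kernel entropy as the bandwidth varies. We treat the Gaussian kernel and finitely supported distributions, which include empirical distributions and the distributions of mode centers in finite mixtures. The contributions are:

- A bound on the fidelity by the overlap of modes within distance $\Delta$, plus an error that vanishes as $\Delta/(\sigma\sqrt{\max\{\kappa,1\}})$ grows (Theorem 1). It needs no assumption on the model, the dimension or the number of modes.
- Matching examples for supports at distance $\Delta$. For $\kappa\ge1$, with dimension and support size unrestricted, the infimum of the score is $\log_+(\Delta/(\sigma\sqrt\kappa))+O(1)$ (Theorem 2).
- Bounds on the squared separation that RRKE needs to count common modes among $m$ modes. Asymptotically it lies between $0.23\,\sigma^2\log m$ and $0.5\,\sigma^2\log m$ (Theorem 3).

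## 2 Related Work

The proof of Theorem 4 in [1] shows that the fidelity changes little when narrow sub-Gaussian components are collapsed to their means. It does not evaluate the fidelity of the means, and the pairwise sum in the statement does not give its value. For two identical distributions with several atoms, that sum exceeds one. We study this remaining step. Zhang, Li and Farnia [2] compare the spectrum of a difference of kernel covariances with mode frequencies. Their error terms sum squared kernel values over pairs of centers, so for $m$ equidistant, equally weighted centers they require a squared separation above $\sigma^2\log m$.

Bach [3] bounds kernel relative entropy from below by a classical divergence between smoothed distributions. For positive Lipschitz densities with respect to a common base measure, he controls the loss by the second moment of a smoothing kernel. We use the analogous second moment. It is a Wigner–Yanase skew information [4], a quantity that also appears as the self-transport cost of De Palma and Trevisan [5]. In our setting it is computed on the data alone, while the model may be supported anywhere else. Lemma 2 is the new step that handles this.

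The separation scale $\sqrt{\log m}$ is familiar from Regev and Vijayaraghavan [6], who construct nearly indistinguishable Gaussian mixtures by moment matching. Theorem 3 concerns the fidelity and has explicit constants on both sides. Gassiat and Naulet [7] bound the smallest eigenvalue of a Gaussian kernel matrix on separated points, whereas we need its nuclear-norm distance from a diagonal matrix. Our examples borrow from Wyner's wiretap coding [8] the idea that cosets of a code can be made indistinguishable.

## 3 Preliminaries

### 3.1 Kernel Entropy Scores

All distributions below are finitely supported in $\mathbb R^d$. The data distribution $P$ has masses $p_x>0$ and the model $Q$ has masses $q_y>0$. The kernel is $k_\sigma(x,y)=\exp(-\|x-y\|^2/2\sigma^2)=\langle\phi(x),\phi(y)\rangle$. Define
$$K=\big[\sqrt{p_xp_{x'}}\,k_\sigma(x,x')\big]_{x,x'},\qquad A=\big[\sqrt{q_yp_x}\,k_\sigma(x,y)\big]_{y,x}.$$
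In the matrix form of [1, Corollary 2 and Theorem 7], with weights, the scores are
$$\mathrm{RKE}_2(P)=-\log\|K\|_F^2,\qquad F(P,Q)=\|A\|_*,\qquad \mathrm{RRKE}(P,Q)=-2\log F(P,Q),$$
where $\|\cdot\|_*$ is the nuclear norm. The order-1 entropy $\mathrm{RKE}_1(P)=-\mathrm{Tr}(K\log K)$ is the logarithm of the Vendi score [9]. Logarithms are natural, $\log_+=\max\{\log,0\}$, and $C,c$ denote positive absolute constants.

### 3.2 The Entropy Slope

We define the *entropy slope* of the data as
$$\kappa_\sigma(P):=-\sigma\,\frac{\partial}{\partial\sigma}\mathrm{RKE}_1(P).$$
It acts as a dimension of $P$ at the scale $\sigma$, and formula (2) below computes it from one eigendecomposition of $K$. Standard entropy inequalities give its range.

**Proposition 1.** *If $P$ has $m$ atoms in $\mathbb R^d$, then $0\le\kappa_\sigma(P)\le\min\{d,\,2\log m\}$.*

*Proof.* See Appendix A.1. □

### 3.3 Common Modes at a Given Distance

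The *overlap at distance $\Delta$* is
$$B_\Delta(P,Q):=\max_\pi\ \sum_y\Big(q_y\sum_x\pi(y,x)\Big)^{1/2}.$$
The maximum is over all $\pi\ge0$ that vanish when $\|x-y\|\ge\Delta$ and satisfy $\sum_y\pi(y,x)\le p_x$. It is the largest Bhattacharyya coefficient with $Q$ obtainable by moving the mass of $P$ through distances below $\Delta$.

If the pairs at distance below $\Delta$ form a matching, then $B_\Delta$ is the sum of $\sqrt{p_xq_y}$ over those pairs. This is the common-mode count intended in [1]. If there are no such pairs, then $B_\Delta=0$.

**Proposition 2.** *With $W_2$ the Wasserstein distance, $|F(P,Q)-F(P',Q)|\le W_2(P,P')/\sigma$. Consequently, $F(P,Q)\ge B_\Delta(P,Q)-\Delta/\sigma$.*

*Proof.* See Appendix A.2. □

## 4 The Resolution of the RRKE Score

### 4.1 What a Small Score Certifies

Proposition 2 says that common modes produce a large fidelity. The following theorem gives the converse.

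**Theorem 1.** *Let $\kappa\ge\max\{\kappa_\sigma(P),1\}$, and suppose that $\rho:=\sigma\sqrt\kappa/\Delta\le1/e$. Then, for every $Q$,*
$$F(P,Q)\le B_\Delta(P,Q)+C\sqrt\rho\,\Big(1+\sqrt{B_\Delta(P,Q)}\;\log^{1/4}\tfrac1\rho\Big).$$

*Proof.* See Appendix A.3. □

The proof splits the cross kernel matrix by distance scale. At each scale, it contracts the data slightly toward a generated point and takes a difference of feature vectors. This difference retains its inner product with the feature of the generated point. Its norm is small on average unless the data features interfere with each other at that scale, and the entropy slope limits this interference.

### 4.2 A Matching Construction

The error $\sqrt\rho$ decays far more slowly than the kernel. The next result shows that it cannot be improved.

**Theorem 2.** *Let $\kappa\ge1$, $\Delta>0$ and $\rho=\sigma\sqrt\kappa/\Delta$. Consider all finitely supported pairs $P,Q$, in any dimension, with $\kappa_\sigma(P)\le\kappa$ and with supports at distance at least $\Delta$. Over this class,*
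$$0.15\,\min\{1,\sqrt\rho\}\le\sup F(P,Q)\le C\min\{1,\sqrt\rho\}.$$
*Hence, with an error bounded by an absolute constant,*
$$\inf\mathrm{RRKE}(P,Q)=\log_+\frac{\Delta}{\sigma\sqrt\kappa}+O(1).$$
*If $\Delta\ge\sigma$ and $\rho\ge1$, then also $\sup F\ge1-e^{-\rho^2/6}$. Both lower bounds on $\sup F$ are achieved with $Q$ an isometric copy of $P$.*

*Proof.* See Appendix A.4. □

The examples are the even and the odd vertices of a cube with side $\Delta$. Being isometric, they have the same RKE at every order and bandwidth, so comparing absolute diversity does not reveal the error. Their entropy slopes also agree. Thus Theorem 2 is unchanged if the slope assumption is imposed on the model as well.

## 5 Separation and the Mode Count

### 5.1 The Separation Needed for $m$ Modes

The cubes have very many vertices when $\Delta/\sigma$ is large. Some growth is unavoidable: if $P$ has $m$ atoms and the supports are $\Delta$ apart, then $\|A\|_*\le\sqrt m\|A\|_F$ gives $\mathrm{RRKE}\ge\Delta^2/\sigma^2-\log m$. Replacing the cube by a code gives examples in which $\log m$ has the smallest possible order.

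**Theorem 3.**

*(a) For every sufficiently large power of two $m$, there are isometric uniform distributions $P,Q$, each on $m$ points in dimension $O(\log m)$, such that all $2m$ points have pairwise squared distances at least $0.23\,\sigma^2\log m$, and*
$$\mathrm{RRKE}(P,Q)\le m^{-c}.$$

*(b) Let $0<\delta\le1$. Suppose that $P,Q$ have arbitrary weights on a common set of at most $2m$ points, with pairwise squared distances at least $(\frac12+\delta)\sigma^2\log m$. Then*
$$\Big|F(P,Q)-\sum_x\sqrt{p_xq_x}\Big|\le 8\,\delta^{-1/2}m^{-\delta^2/8}.$$

*Proof.* See Appendix A.5. □

In part (a), the kernel value between any two distinct modes tends to zero polynomially in $m$. Nevertheless, RKE and RRKE together report an asymptotically perfect model, which shares no mode with the data.

Part (b) shows that RRKE needs less separation than the order-2 mode count. On a regular simplex with side $\Delta$, that count is $m/(1+(m-1)e^{-\Delta^2/\sigma^2})$, so its threshold constant is 1.

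### 5.2 Guarantees from the Order-2 Score

Because [1] works mainly with order 2, one may ask whether the slope of $\mathrm{RKE}_2$ can replace $\kappa_\sigma$ in Theorem 1. It cannot, although an order-2 count close to the true number of equally weighted modes does give a guarantee.

**Corollary 1.**

*(a) There is a sequence of pairs $P,Q$ for which $\sigma\partial_\sigma\mathrm{RKE}_2(P)\to0$ and $\mathrm{RRKE}(P,Q)\to0$, while the distance between the supports, divided by $\sigma$, tends to infinity.*

*(b) Let $P$ be uniform on $m$ points, with $\exp(\mathrm{RKE}_2(P))\ge m/(1+\eta)$ and $0<\eta\le1$. For every $Q$ and $\Delta\ge2\sigma$,*
$$F(P,Q)\le B_\Delta(P,Q)+C\eta^{1/4}\log\Big(2+\frac{\log m}{\eta}\Big)+C\,\frac\sigma\Delta\sqrt{\log\frac\Delta\sigma}.$$

*Proof.* See Appendix A.6. □

## 6 Conclusion

For finitely supported data with entropy slope at most $\kappa$, where $\kappa\ge1$, the Gaussian RRKE score has worst-case resolution $\sigma\sqrt\kappa$. Beyond that distance, its guaranteed growth is logarithmic with leading constant one. Reporting the slope alongside the score therefore indicates the distance at which common modes are certified. Our examples are worst-case constructions, and we make no claim about how often image embeddings resemble them. We have not determined the exact constant in Theorem 3, or whether the logarithmic factors in Corollary 1(b) are needed.

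## A Appendix

We rescale so that $\sigma=1$. A *contraction* is a matrix of operator norm at most one. For matrices, $\circ$ is the entrywise product and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. For $w\in\mathbb R^d$, let $U_w=\mathrm{diag}(e^{i\langle w,x\rangle})$, indexed by the support of $P$.

### A.1 Proof of Proposition 1

Let $K$ have eigenvalues $\lambda_a>0$ and orthonormal eigenvectors $v_a$. Let $X_l$ be the diagonal matrix of $l$th coordinates, and put $c_{ab}=\sum_l(v_a^\top X_lv_b)^2$. Computing $\sum_l\langle[X_l,f(K)],[X_l,g(K)]\rangle$ in the standard basis and in the eigenbasis gives
$$\sum_{x,x'}\|x-x'\|^2f(K)_{xx'}\,g(K)_{xx'}=\sum_{a,b}c_{ab}\big(f(\lambda_a)-f(\lambda_b)\big)\big(g(\lambda_a)-g(\lambda_b)\big).\tag1$$

Let $K_\theta$ be the kernel matrix at bandwidth $\theta^{-1/2}$, and let $S(\theta)$ be its entropy. Since $\mathrm{Tr}K_\theta=1$, differentiation yields
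$$\kappa_1(P)=2S'(1)=\sum_{x,x'}\|x-x'\|^2K_{xx'}(\log K)_{xx'}.\tag2$$
Set $T=K^{1/2}$. By (1) and the inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$,
$$\kappa_1(P)\ge4\sum_{x,x'}\|x-x'\|^2\,T_{xx'}^2\ge0.\tag3$$

Let $\Pi_\theta(x)$ be the projection onto the feature of $x$ at bandwidth $\theta^{-1/2}$. Strong subadditivity [10] states that $S_{12}+S_{23}\ge S_2+S_{123}$ for a tripartite state. Applied to $\sum_xp_x\Pi_a(x)\otimes\Pi_b(x)\otimes\Pi_a(x)$, it gives $2S(a+b)\ge S(b)+S(2a+b)$. The continuous function $S$ is therefore concave. As $S(0)=0$, we get $S'(1)\le S(1)\le\log m$.

Finally, $K=\mathbb E\,U_wK_0U_w^*$ for $w\sim\mathcal N(0,I)$. Shifting the mean of $w$ by $he_l$ gives $U_{he_l}KU_{he_l}^*$. By data processing, the quantum relative entropy of this matrix with respect to $K$ is at most $h^2/2$, the divergence between the two Gaussians. Its Taylor expansion is $\frac{h^2}2\langle[X_l,K],[X_l,\log K]\rangle+O(h^3)$. Each coordinate thus contributes at most one to (2). □

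### A.2 Proof of Proposition 2

We have $F(P,Q)=\|\Phi_Q\Phi_P^\top\|_*$, where $\Phi_P$ has rows $\sqrt{p_x}\,\phi(x)$. Splitting an atom among several rows does not change this norm. We may therefore index the rows of $\Phi_P$ and $\Phi_{P'}$ by an optimal coupling $(X,X')$. Then
$$\|\Phi_P-\Phi_{P'}\|_F^2=2\,\mathbb E[1-k_1(X,X')]\le W_2(P,P')^2.$$
Hölder's inequality and $\|\Phi_Q\|_F=1$ prove the first claim.

For the second, obtain $P'$ by moving mass according to a maximizer $\pi$ for $B_\Delta$. Then $W_2(P,P')\le\Delta$. The nuclear norm dominates the sum of the entries along a matching, so $F(P',Q)\ge\sum_y\sqrt{p'_yq_y}\ge B_\Delta$. □

### A.3 Proof of Theorem 1

Write $B=B_\Delta(P,Q)$ and $G_s(y,x)=e^{-s\|x-y\|^2}$. For a matrix $R$ with rows $R_y$, define the norm
$$\|R\|_Q=\sum_y\sqrt{q_y}\,\|R_y\|_2\le\|R\|_F.$$
We measure interference among the data features by
$$\gamma(s)^2:=\mathbb E_{w\sim\mathcal N(0,2sI)}\big\|[U_w,T]\big\|_F^2=2\sum_{x,x'}T_{xx'}^2\big(1-e^{-s\|x-x'\|^2}\big).$$
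The last expression and (3) give
$$\gamma(2s)\le\sqrt2\,\gamma(s),\qquad \gamma(s)^2\le s\,\kappa_1(P)/2.\tag4$$

Put $W^w(y,x)=W(y,x)e^{i\langle w,x-y\rangle}$. This multiplies $W$ on both sides by diagonal unitaries, and $\mathbb E\,W^w=W\circ G_s$ for $w\sim\mathcal N(0,2sI)$. In particular, $W\circ G_s$ is a contraction whenever $W$ is. Row by row, we also have
$$\big(W^wT-(WT)^w\big)_y=e^{-i\langle w,y\rangle}\big(W[U_w,T]\big)_y.\tag5$$

**Lemma 1.** *For a real contraction $V$, let $N(s)=\|(V\circ G_s)T\|_Q$. Then*
$$|\langle V\circ G_s,A\rangle|\le N(s)\le\min\big\{1,\ B+e^{-s\Delta^2}+\gamma(s)\big\}.$$

*Proof.* Put $W=V\circ G_s$. Row $y$ contributes $\sqrt{q_y}\,\langle\phi(y),\sum_xW(y,x)\sqrt{p_x}\,\phi(x)\rangle$ to $\langle W,A\rangle$. The second vector has squared norm $(WKW^\top)_{yy}=\|(WT)_y\|^2$, which proves the first inequality. Also $N(s)\le\|T\|_F=1$.

Let $R=VT$. Averaging (5) for $V$ shows that $\|WT-R\circ G_s\|_F\le\gamma(s)$. Column $x$ of $R$ has squared norm at most $K_{xx}=p_x$. Therefore $\pi(y,x)=R(y,x)^2\,\mathbf 1\{\|x-y\|<\Delta\}$ is feasible in the definition of $B$. The part of $R\circ G_s$ at distances below $\Delta$ thus has $Q$-norm at most $B$. The remaining part has Frobenius norm at most $e^{-s\Delta^2}$. □

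**Lemma 2.** *For a real contraction $W$ and $0<s\le1$,*
$$\big|\langle W\circ(G_s-G_{2s}),A\rangle\big|\le\sqrt s+3\gamma(s)+4\sqrt{\|WT\|_Q\,\gamma(s)}.$$

*Proof.* Define the feature-space vectors
$$\chi(u)=e^{-(2s-s^2/2)\|u\|^2}\phi\big((1-s)u\big)-e^{-2s\|u\|^2}\phi(u),\qquad \xi_y=\sum_xW(y,x)\sqrt{p_x}\,\chi(x-y).$$
Direct calculation gives $\langle\chi(u),\phi(0)\rangle=e^{-\|u\|^2/2}(e^{-s\|u\|^2}-e^{-2s\|u\|^2})$. Hence
$$\big|\langle W\circ(G_s-G_{2s}),A\rangle\big|=\Big|\sum_y\sqrt{q_y}\,\langle\xi_y,\phi(0)\rangle\Big|\le\sum_y\sqrt{q_y}\,\|\xi_y\|.\tag6$$

Let $h_{a,b,c}(u,u')=\exp(-a\|u\|^2-b\|u'\|^2-c\langle u,u'\rangle)$. Expanding the four inner products gives
$$\langle\chi(u),\chi(u')\rangle=k_1(u,u')\,\big(h_{s,s,2s-s^2}-h_{s,2s,s}-h_{2s,s,s}+h_{2s,2s,0}\big)(u,u').\tag7$$
Each triple in (7) satisfies $c^2\le4ab$. So there are centered, jointly Gaussian vectors $w,w'$ with covariances $2aI$ and $2bI$ and cross-covariance $-cI$. They satisfy
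$$h_{a,b,c}(u,u')=\mathbb E\,e^{i\langle w,u\rangle-i\langle w',u'\rangle},\qquad w-w'\sim\mathcal N\big(0,2(a+b+c)I\big).$$
Apart from its sign, the contribution of this triple to $\|\xi_y\|^2$ is the expected Hermitian product
$$\mathbb E\big\langle(W^wT)_y,(W^{w'}T)_y\big\rangle.\tag8$$

Put $R=WT$ and $r_y=\|R_y\|$, and define $e_y(a)\ge0$ by
$$e_y(a)^2=\mathbb E_{w\sim\mathcal N(0,2aI)}\|(W[U_w,T])_y\|^2.$$
Since $W$ is a contraction, $\sum_ye_y(a)^2\le\gamma(a)^2$. By (5) and Cauchy–Schwarz, (8) differs from
$$\mathbb E\langle R^w_y,R^{w'}_y\rangle=\sum_xR(y,x)^2e^{-(a+b+c)\|x-y\|^2}$$
by at most $r_y(e_y(a)+e_y(b))+e_y(a)e_y(b)$.

The four values of $a+b+c$ in (7) are $4s-s^2,\ 4s,\ 4s,\ 4s$, so the main terms almost cancel. Indeed, for $D\ge0$,
$$e^{-(4s-s^2)D}-e^{-4sD}\le s^2De^{-3sD}\le s.$$
With $g_y=e_y(s)+e_y(2s)$, adding the four errors gives
$$\|\xi_y\|^2\le s\,r_y^2+4r_yg_y+g_y^2.$$
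We have $\sum_y\sqrt{q_y}\,r_y=\|WT\|_Q\le1$. By (4), we also have $\sum_y\sqrt{q_y}\,g_y\le\gamma(s)+\gamma(2s)\le3\gamma(s)$. Taking square roots term by term and applying Cauchy–Schwarz bounds (6) by $\sqrt s+2\sqrt{3\|WT\|_Q\,\gamma(s)}+3\gamma(s)$. □

Now choose a real contraction $V$ with $\langle V,A\rangle=F(P,Q)$. Fix $0<s_0\le1$ and set $s_j=(2/3)^js_0$. Lemma 2, applied with $s=s_j$ and $W=V\circ G_{s_j}$, bounds $\langle V\circ(G_{2s_j}-G_{3s_j}),A\rangle$. These differences telescope, because $2s_j=3s_{j+1}$ and $G_s\to1$ entrywise as $s\to0$. With Lemma 1, we obtain
$$F(P,Q)\le N(3s_0)+\sum_{j\ge0}\Big(\sqrt{s_j}+3\gamma(s_j)+4\sqrt{N(s_j)\gamma(s_j)}\Big).\tag9$$

Take $L=\log(1/\rho)$ and $s_0=L/\Delta^2$, so that $s_0\le L\rho^2\le1$. Put $t_j=s_j\Delta^2=(2/3)^jL$. Both $\sqrt{s_j}$ and $\gamma(s_j)$ are at most $\rho\sqrt{t_j}$. Lemma 1 and (9) give
$$F(P,Q)\le B+\rho^3+\rho\sqrt{3L}+\sum_{j\ge0}\Big(8\rho\sqrt{t_j}+4\sqrt\rho\;t_j^{1/4}\big(\sqrt B+e^{-t_j/2}\big)\Big).$$
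As the sequence $t_j$ is geometric,
$$\sum_j\sqrt{t_j}\le C\sqrt L,\qquad\sum_jt_j^{1/4}\le CL^{1/4},\qquad\sum_jt_j^{1/4}e^{-t_j/2}\le C.$$
Since $\rho\sqrt L\le\sqrt\rho$, the theorem follows. □

### A.4 Proof of Theorem 2

The upper bound follows from Theorem 1 with $B_\Delta=0$ when $\rho\le1/e$, and from $F\le1$ otherwise. For the lower bounds, we first compute the fidelity between two cosets of a binary code.

**Lemma 3.** *Let $M\in\mathbb F_2^{r\times n}$ have rank $r$, let $t\in\mathbb F_2^r\setminus\{0\}$, and let $\ell>0$. For $a\in\mathbb F_2^r$, let $x_a\in\{0,\ell\}^n$ be the codeword $a^\top M$ scaled by $\ell$. Let $P$ and $Q$ be uniform on the points with $a\cdot t=0$ and $a\cdot t=1$, respectively.*

*Put $\varepsilon=e^{-\ell^2/2}$. Let $\beta$ be the law of $MZ$, where $Z$ has independent Bernoulli$(\frac{1-\varepsilon}2)$ coordinates. Then $P,Q$ are isometric, the eigenvalues of $K$ are $\beta(z)+\beta(z+t)$, one for each pair $\{z,z+t\}$, and*
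$$F(P,Q)=\mathrm{TV}\big(\beta,\beta(\cdot+t)\big).$$

*Proof.* Adding a codeword acts by coordinate reflections, and a suitable codeword exchanges the two cosets. With $\mathrm{wt}$ denoting Hamming weight,
$$k_1(x_a,x_b)=\varepsilon^{\mathrm{wt}((a+b)^\top M)}=\sum_z\beta(z)(-1)^{a\cdot z}(-1)^{b\cdot z}.$$
The characters indexed by $z$ and $z+t$ agree on the first coset and are opposite on the second. Choosing one from each pair and normalizing gives an orthonormal basis on either coset. In these bases, $K$ and $A$ are diagonal, with entries $\beta(z)+\beta(z+t)$ and $\beta(z)-\beta(z+t)$. □

Assume $\Delta\ge1$, and take $M=I_n$, $t=(1,\dots,1)$ and $\ell=\Delta$. Then $P,Q$ are the parity classes of a cube, and $\varepsilon^2=e^{-\Delta^2}\le1/e$. With $\lambda=n\varepsilon^2$, we claim that
$$F\ge1-e^{-\lambda/2},\qquad\kappa_1(P)\le\tfrac32\lambda\Delta^2\qquad\text{for all }\lambda,\tag{10}$$
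$$F\ge0.3\sqrt\lambda,\qquad\kappa_1(P)\le4\lambda^2\Delta^2\qquad\text{for }\lambda\le1.\tag{11}$$

**The fidelity.** Identify bits with signs. Then $F$ is the total variation distance between the product laws on $\{\pm1\}^n$ with coordinate means $\varepsilon$ and $-\varepsilon$. Their Bhattacharyya coefficient is $(1-\varepsilon^2)^{n/2}\le e^{-\lambda/2}$, and it bounds $1-F$.

For $\lambda\le1$, use the odd test function $\sin(a\sum_iz_i)$ with $a=\arctan(n^{-1/2})$. It gives
$$F\ge(1+1/n)^{-n/2}\;\mathrm{Im}\,(1+i\varepsilon/\sqrt n)^n\ge e^{-1/2}\sin\big(n\arctan(\varepsilon/\sqrt n)\big).$$
The last angle lies in $[\frac\pi4\sqrt\lambda,\sqrt\lambda]$, so its sine is at least $\sqrt\lambda/2$. Hence $F\ge0.3\sqrt\lambda$.

**The slope.** Let $f(z)=\frac12\prod_i(1+\varepsilon z_i)+\frac12\prod_i(1-\varepsilon z_i)$, and let $f^i$ be $f$ with coordinate $i$ flipped. Expectations below are uniform on $\{\pm1\}^n$. By Lemma 3, $\mathrm{RKE}_1(P)=(n-1)\log2-\mathbb Ef\log f$. Since $\varepsilon\partial_\varepsilon f=\frac12\sum_i(f-f^i)$,
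$$\kappa_1(P)=\Delta^2\varepsilon\,\partial_\varepsilon\mathbb Ef\log f=\frac{\Delta^2}4\sum_i\mathbb E\big[(f-f^i)(\log f-\log f^i)\big].$$
The right side is convex in $f$. Evaluating it at the two products gives $\kappa_1(P)\le\Delta^2n\varepsilon\,\mathrm{artanh}\,\varepsilon\le\frac32\lambda\Delta^2$.

If $\lambda\le1$, the arithmetic–geometric mean inequality gives $f\ge(1-\varepsilon^2)^{n/2}\ge2^{-\lambda}\ge\frac12$. By Parseval's identity,
$$\kappa_1(P)\le\frac{\Delta^2}2\sum_i\mathbb E(f-f^i)^2=2\Delta^2\sum_{j\text{ even}}j\binom nj\varepsilon^{2j}\le2\Delta^2\lambda\sinh\lambda\le4\lambda^2\Delta^2.$$
This proves (10) and (11).

**The dimension.** If $\rho\ge1$, take $n=\lfloor\frac23\rho^2e^{\Delta^2}\rfloor\ge1$. Then $\rho^2/3\le\lambda\le2\rho^2/3$. By (10), $\kappa_1(P)\le\kappa$ and $F\ge1-e^{-\rho^2/6}>0.15$.

If $\rho<1$, take $n=\lfloor\frac12\rho\,e^{\Delta^2}\rfloor$, which is positive because $\rho\ge1/\Delta$ and $e^{\Delta^2}\ge2\Delta$. Then $\rho/4\le\lambda\le\rho/2$. By (11), $\kappa_1(P)\le\kappa$ and $F\ge0.15\sqrt\rho$.

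In the remaining case $\Delta<1$, two single points at distance $\Delta$ have slope zero and $F\ge e^{-1/2}$. □

### A.5 Proof of Theorem 3

**Part (a).** Write $m=2^{r-1}$ and set $n=\lceil r\log2/0.0566\rceil$. The binary entropy $h$, in nats, satisfies
$$h(0.0101)<0.0565<0.0566<\log2-h(1/3).$$
For a uniformly random $M\in\mathbb F_2^{r\times n}$, the probability that some $a\ne0$ has $\mathrm{wt}(a^\top M)\le n/3$ is at most $2^re^{nh(1/3)}2^{-n}<1$. This is the Gilbert–Varshamov argument. Fix a matrix with no such $a$. It has rank $r$.

Use Lemma 3 with $\varepsilon=0.98$, so that $\ell^2>0.0404$ and $Z$ has Bernoulli$(0.01)$ coordinates. All squared distances are at least $\ell^2n/3\ge0.23\log m$.

Let $E=\{Mz:\mathrm{wt}(z)\le0.0101n\}$. Hoeffding's inequality gives $\beta(E)\ge1-e^{-cn}$, and $|E|\le e^{0.0565n}$. The average of $\beta(E+t)$ over nonzero $t$ is at most $|E|/(2^r-1)$, which is at most $e^{-cn}$ for large $n$. Some nonzero $t$ therefore satisfies
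$$F(P,Q)\ge\beta(E)-\beta(E+t)\ge1-2e^{-cn}.$$
Since $n=\Theta(\log m)$, the claim follows.

**Part (b).** Put $\mu=(p+q)/2$, discarding points of zero mass, and let $K_\theta$ be the kernel matrix of $\mu$ at bandwidth $\theta^{-1/2}$. Set $\alpha=1+\delta$, $\Delta^2=(\frac12+\delta)\log m$ and $u(\theta)=\mathrm{Tr}K_\theta^\alpha$.

We use the scalar Stroock–Varopoulos inequality
$$(a-b)(a^{\delta}-b^{\delta})\ge\frac{4\delta}{\alpha^2}\big(a^{\alpha/2}-b^{\alpha/2}\big)^2,$$
which is Cauchy–Schwarz applied to $\int_b^at^{\alpha/2-1}dt$. With (1), it gives
$$-u'(\theta)\ge\frac{2\delta}\alpha\sum_{x,x'}\|x-x'\|^2\big(K_\theta^{\alpha/2}\big)_{xx'}^2\ge\frac{2\delta\Delta^2}\alpha\Big(u(\theta)-\sum_x\mu_x^\alpha\Big).$$
The second step uses the separation and Jensen's inequality $(K_\theta^{\alpha/2})_{xx}\le\mu_x^{\alpha/2}$. Since $u(0)=1$, integration yields
$$u(1)-\sum_x\mu_x^\alpha\le e^{-2\delta\Delta^2/\alpha}\le m^{-\delta-\delta^2/2}.\tag{12}$$

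Let $(\lambda_a,v_a)$ be the eigenpairs of $K_1$. The array $v_a(x)^2$ is doubly stochastic, and $\sum_av_a(x)^2\lambda_a=\mu_x$. So the left side of (12) equals
$$\sum_{a,x}v_a(x)^2\big[\lambda_a^\alpha-\mu_x^\alpha-\alpha\mu_x^{\delta}(\lambda_a-\mu_x)\big].$$
By Taylor's theorem, the bracket is at least $\frac\delta2\max\{\lambda_a,\mu_x\}^\delta(\sqrt{\lambda_a}-\sqrt{\mu_x})^2$. Now consider
$$H^2:=\big\|K_1^{1/2}-\mathrm{diag}\sqrt\mu\big\|_F^2=\sum_{a,x}v_a(x)^2\big(\sqrt{\lambda_a}-\sqrt{\mu_x}\big)^2,$$
and let $\tau=m^{-\delta^2/4}$. The terms with $\max\{\lambda_a,\mu_x\}\le\tau/m$ contribute at most $2\tau$. By (12), the others contribute at most $\frac2\delta\tau^{-\delta}m^{-\delta^2/2}\le2\tau/\delta$. Thus $H^2\le4\tau/\delta$.

Hölder's inequality gives $\|K_1-\mathrm{diag}\,\mu\|_*\le2H$. After padding with zeros,
$$A=\mathrm{diag}\big(\sqrt{q/\mu}\big)\,K_1\,\mathrm{diag}\big(\sqrt{p/\mu}\big),$$
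and both diagonal factors have operator norm at most $\sqrt2$. Therefore $\|A-\mathrm{diag}\sqrt{pq}\|_*\le4H\le8\delta^{-1/2}m^{-\delta^2/8}$. □

### A.6 Proof of Corollary 1

**Part (a).** Take $P,Q$ from Theorem 3(a), with $\Delta^2=0.23\log m\ge1$. Let $P'$ give mass $a=1/\log m$ to a new point at distance at least $\Delta$ from all the others, and mass $(1-a)p_x$ to each old point. Passing to a submatrix shows that $F(P',Q)\ge\sqrt{1-a}\,F(P,Q)\to1$. For independent $X,X'\sim P'$ and $D=\|X-X'\|^2$,
$$0\le-\sigma\partial_\sigma\mathrm{RKE}_2(P')=\frac{2\,\mathbb E[De^{-D}]}{\mathbb E[e^{-D}]}\le\frac{2\Delta^2e^{-\Delta^2}}{a^2}\to0.$$

**Part (b).** The assumption gives $\|K-I/m\|_F^2\le\eta/m$. Comparing eigenvalues,
$$\|T-I/\sqrt m\|_F^2\le m\|K-I/m\|_F^2\le\eta.$$
Together with (4) and Proposition 1, this yields $\gamma(s)^2\le\min\{2\eta,\ s\log m\}$.

Apply (9) with $s_0=\Delta^{-2}\log\Delta$. Bound $N(3s_0)$ by Lemma 1, and use $N(s_j)\le1$ and $\gamma(s_j)\le\sqrt2$ in the sum. This gives
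$$F(P,Q)\le B_\Delta+\Delta^{-3}+\sqrt{2\eta}+C\sqrt{s_0}+8\sum_{j\ge0}\min\big\{2\eta,\ (2/3)^j\log m\big\}^{1/4}.$$
At most $C\log(2+\eta^{-1}\log m)$ terms of the last sum equal $(2\eta)^{1/4}$. The remaining terms form a geometric series with sum at most $C\eta^{1/4}$. □
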